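# The cost of searching all segmentations in multiple change-point tests based on U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the null tail of the Kolmogorov–Smirnov type statistic of Ngatchou-Wandji, Elharfaoui and Harel (2025) depends on the number $k$ of change-points searched for. We find the exact tail asymptotics of its limit law for every non-degenerate kernel and every $k$, including the unpenalized maximum over all segmentations. The asymptotics stop changing at $k=5$, and five cannot be replaced by four. For the CUSUM and Wilcoxon kernels, searching all segmentations instead of a single split multiplies small asymptotic $p$-values by $16/9$. For a general kernel the factor is finite and explicit, except when the kernel is symmetric to first order. In that case it grows like $u^2\log u$ at threshold $u$.

## 1 Introduction

A test for multiple change-points usually needs the number of changes, or a bound on it, although this number is rarely known. Searching over more changes raises the critical value, and one would like to know by how much.

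Tests based on two-sample $U$-statistics were studied for one change by Csörgő and Horváth (1988), and under weak dependence by Dehling et al. (2015) and Ngatchou-Wandji et al. (2022). For several changes, Bai and Perron (1998) bound the number of breaks and exclude short segments. Frick et al. (2014) use scale penalties, and Liu and Liu (2026) use $U$-statistics on moving windows.

Tail approximations are available when the statistic has finitely many location parameters. Antoch and Jarušková (2013) consider a given number of changes in the mean. Bai (2018) treats two-parameter fields, and Fang et al. (2020) treat the maximum over pairs of adjacent segments.

Ngatchou-Wandji, Elharfaoui and Harel (2025), hereafter NEH, cut the sample into consecutive blocks $I_1,\dots,I_{k+1}$ and use the process

$$n^{-3/2}\sum_{l=1}^k\sum_{i\in I_l}\sum_{j\in I_{l+1}}h(X_i,X_j).$$

They note that the limit law of its centered supremum is hard to approximate, and they simulate it for $k=2$. We ask whether there is a number of change-points beyond which further searching costs nothing at small significance levels.

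The answer is five. We obtain it from exact tail asymptotics for all $k\le\infty$, which to our knowledge were not available for any $k\ge2$. The main ingredient is an inequality specific to sums over adjacent blocks. It shows that the largest variance does not depend on $k$, and that nearly extremal segmentations are concentrated on at most four consecutive blocks. We combine it with the localization method of Piterbarg (1996), a change of measure in the spirit of Siegmund and Yakir (2000), and a Tauberian argument of Lifshits (1994).

Section 2 fixes the notation and Section 3 states the results. Section 4 draws practical consequences, Section 5 concludes, and Section 6 contains the proofs.

## 2 Definitions and assumptions

Let $h$ be a measurable kernel and $\hat\theta=n^{-2}\sum_{i,j\le n}h(X_i,X_j)$. With the maximum taken over partitions of $\{1,\dots,n\}$ into $k+1$ non-empty consecutive blocks, put

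$$\mathcal T_{n,k}=n^{-3/2}\max\Big|\sum_{l=1}^k\sum_{i\in I_l}\sum_{j\in I_{l+1}}\big[h(X_i,X_j)-\hat\theta\big]\Big|,\qquad \mathcal T_{n,\infty}=\max_{1\le k<n}\mathcal T_{n,k}.$$

Under the null hypothesis the $X_i$ have a common distribution function $F$. Write the Hoeffding decomposition with respect to $F$ as $h(x,y)=\theta+h_1(x)+h_2(y)+g(x,y)$. We assume the following for some $\delta>0$.

- **(A1)** $(X_i)_{i\in\mathbb Z}$ is strictly stationary and absolutely regular, with $\sum_m\beta(m)^{\delta/(2+\delta)}<\infty$.
- **(A2)** $\sup_{i,j}\mathbb E|h(X_i,X_j)|^{2+\delta}$ and $\iint|h|^{2+\delta}\,dF\,dF$ are finite.
- **(A3)** The $2\times2$ matrix $\Sigma$ with entries $\sigma_{ij}=\sum_{m\in\mathbb Z}\mathrm{Cov}(h_i(X_0),h_j(X_m))$ is not zero.

A *segmentation* is a point $t$ of $\Theta_k=\{0\le t_1\le\dots\le t_k\le1\}$, and $\Theta_\infty=\bigcup_k\Theta_k$. Put $t_0=0$, $t_{k+1}=1$, $d_l=t_l-t_{l-1}$, and $d_l=0$ for $l\notin\{1,\dots,k+1\}$. For a continuous $f=(f_1,f_2)$ vanishing at $0$ and $1$, let $\Delta_lf=f(t_l)-f(t_{l-1})$ and

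$$Z_t(f)=\sum_{l=1}^k\big\{d_{l+1}\Delta_lf_1+d_l\Delta_{l+1}f_2\big\}=\sum_{l=1}^k\big\{(d_{l+1}-d_{l+2})f_1(t_l)+(d_{l-1}-d_l)f_2(t_l)\big\}.\tag{1}$$

Thus $|Z_t(f)|\le4\|f\|_\infty$ for all $t$. Adding empty blocks at either end does not change $Z_t(f)$.

Let $B=(B_1,B_2)$ be a Brownian bridge with covariance matrix $\Sigma$, and define

$$\mathcal Z(t)=Z_t(B),\qquad M_k=\sup_{t\in\Theta_k}|\mathcal Z(t)|,\qquad 1\le k\le\infty.$$

Then $M_1\le M_2\le\dots\le M_\infty<\infty$.

Choose $\xi_1,\xi_2\in\mathbb R^2$ with $\xi_i\cdot\xi_j=\sigma_{ij}$, and write $B_i=\xi_i\cdot\mathbf B$ for a standard planar bridge $\mathbf B$. With $\zeta=\sum_ld_ld_{l+1}$, we have $\mathcal Z(t)=\int\phi_t\cdot d\mathbf B$, where

$$\phi_t=d_{l+1}\xi_1+d_{l-1}\xi_2-\zeta(\xi_1+\xi_2)\quad\text{on the }l\text{-th block}.$$

Since $\int\phi_t=0$, the covariance of $\mathcal Z$ is the $L^2$ product $\langle\phi_s,\phi_t\rangle$. Put $v(t)=\|\phi_t\|^2$. Reversing time and exchanging $\xi_1$ with $\xi_2$ preserves the law of the field. We call $\xi_1=\xi_2$ the *symmetric case*.

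For one split at $s$, the variance is

$$V(s)=s(1-s)\,|(1-s)\xi_1-s\xi_2|^2.$$

Let $p$ maximize $V$ on $[0,1]$, and set

$$q=1-p,\quad v_*=V(p),\quad w=q\xi_1-p\xi_2,\quad J=|w|^2,\quad \rho_i=\sigma_{ii}/J,\quad D(t)=v_*-v(t).$$

If there is a second maximizer $p'$, then $v_*-V$ is proportional to $(s-p)^2(s-p')^2$. The equality $V(0)=V(1)$ forces $p'=q$, and hence $\sigma_{11}=V'(0)=-V'(1)=\sigma_{22}$. Time reversal then exchanges the two maximizers, so the choice of $p$ does not matter.

Finally, $\Psi=1-\Phi$ is the standard normal tail, and

$$\mathcal I_r(\lambda)=\lambda^{2r}\int_{\Theta_r}e^{-\lambda^2D(\tau)/2}\,d\tau.$$

**Remark 1.** Theorem 1 of NEH centers at $\theta$ and has Brownian motions in the limit. Centering at $\hat\theta$ produces bridges. The two fields coincide when $h_1=-h_2$.

## 3 Asymptotics

### 3.1 Results for general kernels

The first statement extends the standard fixed-$k$ argument. We include it only to connect the Gaussian problem with the tests.

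**Proposition 1.** *Under (A1) and (A2), $\mathcal T_{n,k}$ converges in distribution to $M_k$ for every $1\le k\le\infty$.*

**Proof** - Given in Subsection 6.6.

The remaining results use only (A3). All tail equivalences are as $u\to\infty$.

**Theorem 2.**

1. *For every $1\le k\le\infty$, $\sup_{\Theta_k}v=v_*$.*
2. *$\mathbb P(M_\infty>u)\sim\mathbb P(M_5>u)$.*
3. *If $\sigma_{11}\sigma_{22}>0$, then $\lim\mathbb P(M_4>u)/\mathbb P(M_5>u)<1$.*
4. *The ratio $\mathbb P(M_\infty>u)/\mathbb P(M_1>u)$ has a finite limit if and only if $\xi_1\ne\xi_2$.*
5. *Almost surely, $M_k<M_{k+2}$ for every finite $k$.*

**Proof** - Given in Subsection 6.4.

By the last part, no finite segmentation attains $M_\infty$. The saturation at five concerns only the tail.

To describe the constants, let $W$ be a standard Brownian motion and put, for $0\le a\le b$,

$$Y_p(a,b)=pW(a)+(q-p)W(b)-\tfrac12\big[(q-p)a+b\big],$$

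$$G_{p,0}=0,\qquad G_{p,1}=\sup_{b\ge0}Y_p(0,b),\qquad G_{p,2}=\sup_{0\le a\le b}Y_p(a,b).$$

Define $G'_{q,j}$ in the same way from an independent Brownian motion, with $p$ and $q$ exchanged. Let $\Lambda_p(\rho)=\mathbb Ee^{\rho G_{p,2}}$.

**Theorem 3.** *If $\xi_1\ne\xi_2$, then for $1\le k\le\infty$,*

$$\mathbb P(M_k>u)\sim\kappa_k\,J\,\mathcal I_1(u/v_*)\,\Psi(u/\sqrt{v_*}),$$

*where*

$$\kappa_k=\mathbb E\exp\max\big\{\rho_1G_{p,i}+\rho_2G'_{q,j}:\ i,j\in\{0,1,2\},\ i+j\le k-1\big\}<\infty.$$

*In particular, $\kappa_1=1$ and $\kappa_k=\Lambda_p(\rho_1)\Lambda_q(\rho_2)$ for $5\le k\le\infty$.*

**Proof** - Given in Subsection 6.3.

**Proposition 4.** *Let $0<p<1$, $\gamma=|q-p|$ and $\rho\ge0$. Then $\Lambda_p(\rho)$ is finite if and only if $\rho q<2$ and $\rho\gamma^2<1$. In that range it has the following values.*

*(i) If $1/4\le p\le1/2$, then $\Lambda_p(\rho)=(1-\rho q/2)^{-1}$.*

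*(ii) If $p<1/4$, then with $R=\{\gamma^2-4p\rho(\gamma^2-p)\}^{1/2}$,*

$$\Lambda_p(\rho)=\frac1{1-\rho\gamma^2}\cdot\frac{\gamma-2p\gamma\rho+R}{\gamma-2pq\rho+R}.$$

*(iii) If $p>1/2$, then with $\nu=\dfrac1\gamma-\dfrac\gamma p$ and $\vartheta(z)=\dfrac{z(pz+\gamma)}{q(4p-1)}$,*

$$\Lambda_p(\rho)=\prod_{n\ge1}\Big(1-\frac\rho{\vartheta(n\nu)}\Big)^{-1}\prod_{n\ge0}\Big(1-\frac\rho{\vartheta(2+n\nu)}\Big)^{-1}.$$

**Proof** - Given in Subsection 6.5.

### 3.2 Results for some particular kernels

Write $\sigma^2=\sigma_{11}$. The relation $h_2=-h_1$ holds for anti-symmetric kernels such as $x-y$, and for $\mathbf 1(x<y)$ when $F$ is continuous.

**Corollary 5.** *If $h_2=-h_1$, then*

$$\mathbb P(M_k>\sigma u)\sim e^{-2u^2}\times\begin{cases}2,&k=1,2,\\ 64/21,&k=3,4,\\ 32/9,&5\le k\le\infty.\end{cases}$$

**Proof** - Take $\sigma=1$. Then $V(s)=s(1-s)$, $p=1/2$, $J=\rho_1=\rho_2=1$ and $\mathcal I_1(\lambda)\sim\sqrt{2\pi}\lambda$. Theorem 3 gives the tail $2\kappa_ke^{-2u^2}$. Here $G_{1/2,1}=0$, and $G_{1/2,2}$ is exponential with rate $4$. Hence $\kappa_2=1$, $\kappa_3=\kappa_4=\frac43+\frac43-\frac87=\frac{32}{21}$ and $\kappa_5=(4/3)^2$. $\Box$

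The symmetric case contains kernels such as $|x-y|$ and $(x-y)^2/2$. Here the order of the tail changes twice before it settles.

**Theorem 6.** *If $\xi_1=\xi_2$, then*

$$\mathbb P(M_k>\sigma u)\sim2\sqrt2\,e^{-8u^2}\times\begin{cases}1,&k=1,\\ 32\,u^2,&k=2,\\ 64\,u^2\log u,&k=3,\\ \frac{3072}7\,u^2\log u,&k=4,\\ 512\,u^2\log u,&5\le k\le\infty.\end{cases}$$

**Proof** - Given in Subsection 6.3.

## 4 Practical considerations

Let $u_k(\alpha)$ be the upper $\alpha$-quantile of $M_k$. Inverting the tails gives $u_\infty(\alpha)-u_1(\alpha)\to0$ as $\alpha\to0$, for every kernel satisfying (A3). When $h_2=-h_1$, it gives

$$u_\infty(\alpha)^2-u_1(\alpha)^2\longrightarrow\sigma^2\log(4/3).$$

For such kernels and $k=2$, NEH report the simulated standardized quantiles $1.26$, $1.38$ and $1.66$ at the levels $10\%$, $5\%$ and $1\%$. The Kolmogorov quantiles are $1.22$, $1.36$ and $1.63$. Their closeness is consistent with $\kappa_2=1$.

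Since $\mathcal T_{n,\infty}\ge\mathcal T_{n,k}$, the test based on $\mathcal T_{n,\infty}$ is consistent whenever some $\mathcal T_{n,k}$ diverges. Its signal can be strictly larger than that of one split. For example, take $h(x,y)=x-y$ and means $-1,1,-1,1$ on intervals of relative lengths $\frac16,\frac13,\frac13,\frac16$. The largest one-split drift is $\sqrt n/6$, while the segmentation $(\frac16,\frac16,\frac12,\frac56,\frac56)$ has drift $2\sqrt n/9$.

The statistic $\mathcal T_{n,\infty}$ can be computed by dynamic programming. Let $A(b,c)$ be the largest sum over partitions of $\{1,\dots,c\}$ with last block $(b,c]$. Then $A(0,c)=0$ and

$$A(b,c)=\max_{0\le a<b}\Big\{A(a,b)+\sum_{a<i\le b<j\le c}\big[h(X_i,X_j)-\hat\theta\big]\Big\}.$$

With cumulative sums, running this for $h$ and $-h$ takes $O(n^3)$ operations.

## 5 Concluding remarks

Outside the symmetric case, a large null value comes from one main split, and two further points at each end of the sample can improve it. In the symmetric case it comes from three main splits, and one further point at each end can improve it. Both counts give five.

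Our tail results concern the limit laws, so $n$ tends to infinity before $u$. We have not assessed their numerical accuracy at conventional levels. At those levels, $M_\infty$ can be simulated with the recursion of Section 4.

## 6 Appendix: Proofs of the results

In Subsections 6.1 to 6.5, the positive constants $c,C$ may depend on $\Sigma$ but never on $k$.

### 6.1 Some useful results

Let $M$ be the supremum of a bounded, separable, centered Gaussian process with maximal variance $v$. Gaussian concentration (see Ledoux, 2001) gives, for $\lambda,x\ge0$,

$$\mathbb Ee^{\lambda M}\le e^{\lambda\mathbb EM+\lambda^2v/2},\qquad \mathbb P(M>\mathbb EM+x)\le e^{-x^2/(2v)}.\tag{2}$$

By Ehrhard (1983), $u\mapsto\Phi^{-1}(\mathbb P(M\le u))$ is concave. The next lemma is a version of the result of Lifshits (1994), and we include its short proof.

**Lemma 7.** *If $H(\lambda)=\mathbb Ee^{\lambda M-\lambda^2v/2}$ grows at most polynomially, then $\mathbb P(M>u)\sim H(u/v)\Psi(u/\sqrt v)$.*

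**Proof** - Take $v=1$ and write $\mathbb P(M>u)=\Psi(u-y(u))$. Then $y$ is convex. The bounds $\Psi(u)\le\mathbb P(M>u)\le H(u)e^{-u^2/2}$ give $0\le y(u)=O(u^{-1}\log u)$. By convexity, the slopes of $y$ on $[u-\sqrt u,u+\sqrt u]$ are $O(u^{-2}\log u)$.

The ratio $R(s)=\mathbb P(M>s)/\Psi(s)=e^{sy(s)+o(1)}$ is therefore equivalent to $R(u)$, uniformly on that interval. In

$$H(u)=\int_{\mathbb R} ue^{us-u^2/2}\,\mathbb P(M>s)\,ds,$$

the interval contributes $(1+o(1))R(u)$. Its complement contributes $o(1)$, by the polynomial bound on $H$. Since $R(u)\ge1$, the lemma follows. $\Box$

We also need a local form of the classical Brownian Pickands constant.

**Lemma 8.** *Let $Y(x)=\sqrt J\,W(x)-J|x|/2$, with $W$ a two-sided Brownian motion. Then $Y$ has a unique maximizer, whose law is continuous, and*

$$\mathbb E\big[e^{\sup Y};\ \arg\max Y\in[0,1]\big]=J/2.$$

**Proof** - First let $J=1$. The suprema over the two half-lines are independent standard exponentials. Given that the right one equals $y$, its location is distributed as the hitting time of $y$ by a Brownian motion with drift $1/2$ (Williams, 1974). This time has density $(y/x)\varphi_x(y-x/2)$, where $\varphi_x$ is the $N(0,x)$ density. Hence the measure $\mathbb E[e^{\sup Y};\arg\max Y\in dx]$ has, at $x>0$, the density

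$$\int_0^\infty(1-e^{-y})\frac yx\varphi_x(y-x/2)\,dy=\frac1x\int_{\mathbb R}y\,\varphi_x(y-x/2)\,dy=\frac12.$$

The general case follows by scaling time by $J$. $\Box$

### 6.2 Preliminaries

Fix $k\le\infty$ and put

$$r=1\ \text{ if }\xi_1\ne\xi_2,\qquad r=\min(k,3)\ \text{ if }\xi_1=\xi_2.$$

In the symmetric case we normalize $\sigma=1$ and treat $\phi_t$ as scalar. When $k=\infty$, we add empty end blocks so that every segmentation has at least $r$ points.

A *marking* of $t$ is a choice of $r+1$ consecutive blocks. Write their union as $[b,1-b']$. The $r$ points separating them form the *core* $\tau\in\Theta_r$, and $m=b+b'$ is the *margin*. Let $[a,b]$ and $[1-b',1-a']$ be the two neighbouring blocks, with $a=b=0$ or $a'=b'=0$ when one is absent.

Regard $\tau$ as a segmentation of all of $[0,1]$, with block lengths $\ell_i$ and increments $\Delta_i^\tau$. Distances between cores are in the maximum norm. We also use

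$$f_i^s(x)=\mathrm{Cov}(B_i(x),\mathcal Z(s))=\int_0^x\xi_i\cdot\phi_s.$$

These functions are Lipschitz uniformly in $s\in\Theta_\infty$, and $Z_t(f^s)=\langle\phi_t,\phi_s\rangle$.

**Lemma 9.** *For a marked segmentation, with $\omega=\sup\{|f(x)|:\min(x,1-x)\le m\}$,*

$$Z_t(f)=Z_\tau(f)+\mathcal L(f)+\mathcal L'(f)+O(m\omega),\tag{3}$$

*where*

$$\mathcal L(f)=\ell_1[f_1(b)-f_1(a)]-\ell_2f_1(b)+(b-a)\Delta_1^\tau f_2-b\,\Delta_2^\tau f_2,$$

*and $\mathcal L'$ is its time-reversed analogue.*

*Moreover, let $\tau\in\Theta_r$, and let $t$ range over marked segmentations with margin at most $\eta$ and core within $\eta$ of $\tau$. Then, for all $s\in\Theta_\infty$,*

$$\mathbb E\sup_t|\mathcal Z(t)-\mathcal Z(\tau)|^2\le C\eta,\qquad|\langle\phi_t-\phi_\tau,\phi_s\rangle|\le C\eta,\qquad|v(t)-v(\tau)|\le C\eta.\tag{4}$$

**Proof** - Pairs of blocks inside $[0,b]$ contribute at most $4b\omega$ to (1). The pair $[a,b],[b,\tau_1]$ contributes

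$$(\ell_1-b)[f_1(b)-f_1(a)]+(b-a)[f_2(\tau_1)-f_2(b)].$$

Shortening $[0,\tau_1]$ to $[b,\tau_1]$ changes the first term of $Z_\tau(f)$ by $-\ell_2f_1(b)-b\Delta_2^\tau f_2$. The right end is treated in the same way. When $r=1$, the two shortenings also produce a cross term $O(m\omega)$. This proves (3).

In the second setting, (3) and the second form of (1) give

$$|Z_t(f)-Z_\tau(f)|\le C\eta\|f\|_\infty+C\max_{0\le i\le r+1}\ \sup_{|x-\tau_i|\le\eta}|f(x)-f(\tau_i)|.$$

We may assume $\eta\le1$. Taking $f=B$ and $f=f^s$ gives the first two bounds of (4). The third follows from the second with $s=t$ and $s=\tau$. $\Box$

The next lemma is the key step. Its use of $c_l+c_{l+1}\le1$ is borrowed from the usual proof of Mantel's theorem on triangle-free graphs.

**Lemma 10.** *Every $t\in\Theta_k$ satisfies $D(t)\ge0$ and has a marking with*

$$D(t)\ge c\,\{m+D(\tau)\}.\tag{5}$$

**Proof** - By time reversal, assume $\sigma_{11}\ge\sigma_{22}$. Put

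$$c_l=d_{l-1}+d_{l+1},\qquad T=\sum_ld_{l-1}d_ld_{l+1},\qquad Q=\sum_ld_ld_{l+1}(1-c_l-c_{l+1})\ge0.$$

The identity

$$|d_{l+1}\xi_1+d_{l-1}\xi_2|^2=c_l(d_{l+1}\sigma_{11}+d_{l-1}\sigma_{22})-d_{l-1}d_{l+1}|\xi_1-\xi_2|^2$$

yields

$$v(t)=\sum_ld_ld_{l+1}(\sigma_{11}c_l+\sigma_{22}c_{l+1})-|\xi_1-\xi_2|^2T-|\xi_1+\xi_2|^2\zeta^2.\tag{6}$$

Let $x\ge1/2$ be the larger of the total lengths of the odd and of the even blocks. Then

$$N:=x(1-x)-\zeta=\sum_{j-i\ge3,\ j-i\text{ odd}}d_id_j\ge0.$$

Choose $s\le1/2$ with $s(1-s)=\zeta$. Then $c_l\le x\le1-s$, so that

$$N=(x-s)(1-s-x)\le1-s-c_l\quad\text{for all }l.$$

Now $Q$ is the sum of $d_ld_{l+1}d_j$ over $j\notin[l-1,l+2]$. For each such $j$, one of $l$ and $l+1$ is at odd distance at least $3$ from $j$. Therefore

$$Q\le\sum_{j-i\ge3,\ j-i\text{ odd}}d_id_j(c_i+c_j)\le N.$$

Apply (6) to $t$ and to the single split $s$, and subtract:

$$\begin{aligned}V(s)-v(t)&=\sigma_{22}Q+(\sigma_{11}-\sigma_{22})\sum_ld_ld_{l+1}(1-s-c_l)+|\xi_1-\xi_2|^2T\\&\ge\sigma_{11}\zeta Q+|\xi_1-\xi_2|^2T.\end{aligned}\tag{7}$$

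Since $V(s)\le v_*$, this proves $D(t)\ge0$.

We next find a marking with $m\le CD(t)$. This is trivial if $D(t)\ge v_*/2$ or $k=r$. Otherwise (6) gives $\sigma_{11}\zeta\ge v(t)\ge v_*/2$, so $\zeta\ge c$.

The ratio $Q/\zeta$ is a weighted mean of the numbers $1-(d_{l-1}+\dots+d_{l+2})$. By (7), one of them is at most $CD(t)$. This settles $r=3$, after shifting the four blocks inward if they overhang an end. Similarly, $(Q+2T)/\zeta$ is a weighted mean of the numbers $1-d_l-d_{l+1}$. By (7) it is at most $CD(t)$ when $\xi_1\ne\xi_2$, which settles $r=1$.

Finally, (4) gives $D(\tau)\le D(t)+Cm\le CD(t)$. $\Box$

Let $\lambda\to\infty$, $\varepsilon=\lambda^{-2}$ and $\mathcal G=\Theta_r\cap\varepsilon\mathbb Z^r$. For fixed $\alpha>0$, put $\eta=1/(\alpha\log\lambda)$. Let $\mathcal K_\alpha$ be the set of $\tau\in\mathcal G$ with $D(\tau)\le\eta$ and

$$\min_i\ell_i\ge\eta\ \text{ if }r\le2,\qquad\qquad \ell_1,\ell_4\in[\varepsilon/\eta,\eta]\ \text{ if }r=3.$$

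**Lemma 11.**

*(i) Uniformly on $\mathcal K_\alpha$, we have $\min_i\ell_i/\varepsilon\to\infty$ and $\nabla v(\tau)\to0$, and each of the $r$ jumps of $\phi_\tau$ has squared norm $J+o(1)$.*

*(ii) For large $\lambda$ and $\tau,\tau'\in\mathcal K_\alpha$, $\|\phi_\tau-\phi_{\tau'}\|^2\ge c\min(|\tau-\tau'|,\eta)$.*

*(iii) For each $c>0$,*

$$\sum_{\mathcal G}e^{-c\lambda^2D}=O(\mathcal I_r),\qquad\sum_{\mathcal G\setminus\mathcal K_\alpha}e^{-c\lambda^2D}=o(\mathcal I_r),\qquad\sum_{\mathcal K_\alpha}e^{-\lambda^2D/2}\sim\mathcal I_r.$$

*(iv) In the symmetric case, $v_*=1/16$, $pq=1/8$, $J=1/2$ and*

$$\mathcal I_1\sim2\sqrt\pi\,\lambda,\qquad\mathcal I_2\sim\sqrt\pi\,\lambda^3,\qquad\mathcal I_3\sim8\sqrt\pi\,\lambda^3\log\lambda.$$

**Proof** - In the symmetric case, (6) reads $v=\zeta-4\zeta^2-Q$. This gives the values of $v_*$, $pq$ and $J$. In all cases,

$$D(\tau)=v_*-V(\ell_r)\quad(r\le2),\qquad D(\tau)=4(\zeta-\tfrac18)^2+\ell_1\ell_4(\ell_2+\ell_3)\quad(r=3).\tag{8}$$

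On $\mathcal K_\alpha$, therefore, $\ell_r$ approaches a maximizer of $V$ if $r\le2$. If $r=3$, the lengths approach $(0,p,q,0)$ or $(0,q,p,0)$. In the symmetric case, $\phi_\tau$ is uniformly within $o(1)$ of a function alternating between $p-\frac14$ and $q-\frac14$ on successive blocks. These facts and (8) give (i).

For (ii), first let $r\in\{1,3\}$. If $\tau$ and $\tau'$ are near the same limit, then $|\phi_\tau-\phi_{\tau'}|^2=J+o(1)$ between $\tau_i$ and $\tau_i'$. If they are near different limits, the limiting functions have different jump points, so $\|\phi_\tau-\phi_{\tau'}\|\ge c$.

Now let $r=2$. If the two alternating functions start with different values, they differ on $[0,\eta]$. Otherwise they differ on the symmetric difference of the middle blocks, which has length at least $\min(|\tau-\tau'|,\eta)$.

It suffices to prove (iii) with integrals in place of sums. Indeed, $\lambda^2D$ varies by $O(1)$ over distances $O(\varepsilon)$, and by $o(1)$ near $\mathcal K_\alpha$. Boundary cubes are absorbed by changing $\alpha$. For $r\le2$, both (iii) and (iv) follow from Laplace's method for the polynomial $v_*-V$. In the symmetric case, $v_*-V(s)\sim2(s-p)^2$ near $p$, and likewise near $q$. For $r=2$ the integral over $s=\ell_2$ carries the weight $1-s$.

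For $r=3$, use the coordinates $x=\ell_1$, $y=\ell_4$, $s=\ell_2+\ell_4$. The Jacobian is $1$, and $\zeta=s(1-s)-xy$. Since $\zeta\le\ell_2+\ell_3$, formula (8) implies

$$D\ge c\big\{xy+(s(1-s)-\tfrac18)^2\big\}.$$

The region where $x$ or $y$ lies outside $[\varepsilon/\eta,\eta]$ thus contributes $O(\lambda^{-3}\log\log\lambda)$ to $\int e^{-c\lambda^2D}$. The region $D>\eta$ is negligible. For $x,y\le\eta$, uniformly,

$$\int e^{-\lambda^2D/2}\,ds\sim\frac{2\sqrt\pi}{\lambda}\,e^{-\lambda^2xy(1-x-y)/2}.$$

Both claims now follow from $\iint_{[0,1]^2}e^{-Axy}\,dx\,dy\sim A^{-1}\log A$ as $A\to\infty$. $\Box$

### 6.3 Proof of Theorems 3 and 6

We first find the asymptotics of

$$H(\lambda)=\mathbb E\exp\Big(\lambda\sup_{\Theta_k}\mathcal Z-\lambda^2v_*/2\Big).$$

**Step 1: localization.** Fix an integer $L\ge1$. For $\tau\in\mathcal K_1$, let $S_\tau$ be the supremum of $\mathcal Z$ over all marked segmentations in $\Theta_k$ with core in $\tau+[0,\varepsilon)^r$ and margin at most $L\varepsilon$. Note that $S_\tau\ge\mathcal Z(\tau)$. Put

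$$H_L=\mathbb E\exp\Big(\lambda\max_{\mathcal K_1}S_\tau-\lambda^2v_*/2\Big)\le H.$$

Give each $t\in\Theta_k$ a marking satisfying (5). Group the segmentations by the cube $\tau+[0,\varepsilon)^r$, $\tau\in\mathcal G$, containing the core, and by the integer $j$ with $(j-1)\varepsilon\le m<j\varepsilon$. On one group, (4) and (5) give

$$\mathbb E\sup\mathcal Z\le C\sqrt{j\varepsilon},\qquad D(t)\ge c\{j\varepsilon+D(\tau)\}-C\varepsilon.$$

By (2), the group contributes at most $C\exp\{C\sqrt j-cj-c\lambda^2D(\tau)\}$ to $H$. Summing with Lemma 11(iii), we obtain

$$H=O(\mathcal I_r),\qquad0\le H-H_L\le\big(Ce^{-cL}+o(1)\big)\mathcal I_r.\tag{9}$$

**Step 2: change of measure.** Let $d\mathbb P_\tau=e^{\lambda\mathcal Z(\tau)-\lambda^2v(\tau)/2}\,d\mathbb P$. Under $\mathbb P_\tau$, $B=\tilde B+\lambda f^\tau$, where $\tilde B$ has the original law of $B$. Let $\hat\tau$ be the first maximizer of $S_\tau$ on $\mathcal K_1$, in any fixed order. Then

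$$H_L=\sum_{\tau\in\mathcal K_1}e^{-\lambda^2D(\tau)/2}A_\tau,\qquad A_\tau=\mathbb E_\tau\big[e^{\lambda(S_\tau-\mathcal Z(\tau))};\ \hat\tau=\tau\big].\tag{10}$$

By (2) and (4),

$$\mathbb E_\tau e^{2\lambda(S_\tau-\mathcal Z(\tau))}\le C_L.\tag{11}$$

Fix $R>0$ and let $\mathcal K'=\{\tau\in\mathcal K_2:\lambda^2D(\tau)\le R\}$. By (11) and Lemma 11(iii), the terms of (10) outside $\mathcal K'$ sum to at most $(C_Le^{-R/4}+o(1))\mathcal I_r$.

Let $\tau\in\mathcal K'$ and $\tau'\in\mathcal K_1$, with $|\tau-\tau'|=N\varepsilon$. For $t$ in the set defining $S_{\tau'}$, (4) and the parallelogram law give

$$\big\|\tfrac12(\phi_t+\phi_\tau)\big\|^2\le v_*-\tfrac14\|\phi_\tau-\phi_{\tau'}\|^2+CL\varepsilon.$$

Markov's inequality, (2) and Lemma 11(ii) then yield

$$\mathbb P_\tau\big(S_{\tau'}\ge\mathcal Z(\tau)\big)\le e^{-\lambda^2v(\tau)/2}\,\mathbb Ee^{\lambda(S_{\tau'}+\mathcal Z(\tau))/2}\le C_Le^{R/2-c\sqrt N}.\tag{12}$$

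Here we used $\min(N,\lambda^2\eta)\ge\sqrt N$, which holds because $N\le\lambda^2$. The last bound is summable over the lattice.

**Step 3: the local limit.** Take any sequence $\lambda\to\infty$, $\tau\in\mathcal K'$, and pass to a subsequence along which $\tau$ converges. By time reversal, we may assume that the limiting lengths are $(p,q)$ if $r=1$ and $(0,p,q,0)$ if $r=3$.

Consider marked segmentations with core $\tau+\varepsilon x$ and end parameters $\varepsilon a,\varepsilon b,\varepsilon a',\varepsilon b'$, where $x$ is bounded and $b+b'\le L$. Apply (3) to $f=\tilde B+\lambda f^\tau$ and multiply by $\lambda$. The remainder tends to zero uniformly in probability, however many points lie in the margin.

The points $0,\tau_1,\dots,\tau_r,1$ are at mutual distances much larger than $\varepsilon$. Hence the rescaled increments of $\tilde B$ around them converge, locally uniformly in law, to independent Brownian motions.

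The mean of $\lambda\{\mathcal Z(\tau+\varepsilon x)-\mathcal Z(\tau)\}$ under $\mathbb P_\tau$ is

$$-\tfrac12\lambda^2\|\phi_{\tau+\varepsilon x}-\phi_\tau\|^2+\tfrac12\lambda^2\{v(\tau+\varepsilon x)-v(\tau)\}.$$

By Lemma 11(i), it tends to $-\frac J2\sum_i|x_i|$. In the second form of (1), the coefficient of $\mathbf B(\tau_i)$ is minus the jump of $\phi_\tau$ at $\tau_i$. So the core term converges to $\sum_{i\le r}Y^{(i)}(x_i)$, where the $Y^{(i)}$ are independent copies of the process in Lemma 8.

If $k=r$, there is no margin. Otherwise there are two cases.

*The case $\xi_1\ne\xi_2$.* The equations $V'(p)=0$ and $J=q\,\xi_1\cdot w-p\,\xi_2\cdot w$ give

$$q\,\xi_1\cdot w=\tfrac J2(4q-1),\qquad p\,\xi_2\cdot w=-\tfrac J2(4p-1).$$

Near $0$, the slope of $f_1^\tau$ tends to $q\,\xi_1\cdot w$. Also $\Delta^\tau_1f_2^\tau=-\Delta^\tau_2f_2^\tau\to pq\,\xi_2\cdot w$. Write the limit of $\lambda\tilde B_1(\varepsilon\,\cdot)$ as $-\sqrt{\sigma_{11}}\,W$. Then $\lambda\mathcal L$ converges to

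$$\sqrt{\sigma_{11}}\,[pW(a)+(q-p)W(b)]-\tfrac J2\big[(4q-1)(pa+(q-p)b)+q(4p-1)(2b-a)\big].$$

The last bracket equals $(q-p)a+b$. After scaling time by $\sigma_{11}/J^2$, this process is $\rho_1Y_p$. If $\sigma_{11}=0$, it is non-positive and its supremum is $0$. The right end gives an independent copy of $\rho_2Y_q$ in the same way.

*The symmetric case, $r=3$.* Now $\ell_1\to0$ and $\ell_2\to p$. The slope of $f_1^\tau$ on $[0,L\varepsilon]$ tends to $p-\frac14$. Also $\Delta^\tau_1f_2^\tau\to0$ and $\Delta^\tau_2f_2^\tau\to p(q-\frac14)$. Hence $\lambda\mathcal L$ converges to $p\{W(b)-b/2\}$, which does not depend on $a$. Likewise $\lambda\mathcal L'$ converges to $q\{W'(b')-b'/2\}$. The suprema of these limits over the half-line are $p\mathcal E$ and $q\mathcal E'$, with $\mathcal E,\mathcal E'$ independent standard exponentials.

The $k-r$ points outside the core are shared between the two ends. No point on the left forces $a=b=0$, one point forces $a=0$, and two or more allow every $0\le a\le b$. The same holds on the right. Let $U_L$ be the supremum of the sum of the two end limits over these choices, subject to $b+b'\le L$.

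We have shown that, jointly over finitely many $z\in\mathbb Z^r$,

$$\lambda\{S_{\tau+\varepsilon z}-\mathcal Z(\tau)\}\Longrightarrow U_L+\sum_{i\le r}\ \sup_{[z_i,z_i+1]}Y^{(i)},$$

with $U_L$ independent of the $Y^{(i)}$. The points $\tau+\varepsilon z$ eventually belong to $\mathcal K_1$, because $\tau\in\mathcal K_2$. Distant points are controlled by (12), and (11) gives uniform integrability. By Lemma 8, the limit has a unique maximizing cube, and

$$A_\tau\longrightarrow(J/2)^r\,\mathbb Ee^{U_L}.$$

The sequence was arbitrary, so this holds uniformly on $\mathcal K'$.

Insert this in (10), use Lemma 11(iii), and let $R\to\infty$. Then let $L\to\infty$ in (9). We obtain

$$H(\lambda)\sim\kappa\,(J/2)^r\,\mathcal I_r(\lambda),\qquad\kappa=\lim_{L\to\infty}\mathbb Ee^{U_L}.\tag{13}$$

The constant $\kappa$ is finite by the first bound in (9). If $\xi_1\ne\xi_2$, monotone convergence gives $\kappa=\kappa_k$. In the symmetric case, $\kappa=1$ for $k\le3$, and

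$$\kappa=\mathbb Ee^{\max(p\mathcal E,q\mathcal E')}=\frac1q+\frac1p-\frac1{1-pq}=\frac{48}7\quad(k=4),\qquad\kappa=\frac1{pq}=8\quad(k\ge5).$$

**Step 4: the two-sided tail.** We claim that $\sup_{s,t}\|\phi_s-\phi_t\|^2<4v_*$. If not, there are sequences along which $D(s)$, $D(t)$ and $\|\phi_s+\phi_t\|$ tend to zero. By (4), (5) and compactness, there are then $\tau,\tau'\in\Theta_r$ with $D(\tau)=D(\tau')=0$ and $\phi_\tau=-\phi_{\tau'}$.

For $r=1$, comparing jumps gives $\tau=\tau'$, which is impossible. In the symmetric case, (8) shows that both functions take only the values $(1\pm\sqrt2)/4$, which is again impossible. This proves the claim.

By (2), the probability that $\sup\mathcal Z>u$ and $\inf\mathcal Z<-u$ both occur is therefore $o(\Psi(u/\sqrt{v_*}))$. Lemma 7 and (13) now give

$$\mathbb P(M_k>u)\sim2\kappa\,(J/2)^r\,\mathcal I_r(u/v_*)\,\Psi(u/\sqrt{v_*}).$$

For $\xi_1\ne\xi_2$, this is Theorem 3. Theorem 6 follows from Lemma 11(iv), with $\lambda=16u$ and $2\Psi(4u)\sim e^{-8u^2}/(2\sqrt{2\pi}\,u)$. $\Box$

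### 6.4 Proof of Theorem 2

Part 1 follows from Lemma 10. Parts 2 and 4 follow from Theorems 3 and 6, as does Part 3 in the symmetric case.

For Part 3 with $\xi_1\ne\xi_2$, independence of the two ends reduces the claim to $\mathbb P(G_{p,2}>G_{p,1})>0$ for every $p\in(0,1)$. For any $A>0$, the following hold together with positive probability:

$$W(1)\ge A,\qquad -1\le W\le A+1\ \text{ on }[0,1],\qquad |W(b)-W(1)|\le\tfrac{b+1}2\ \text{ for }b\ge1.$$

On this event $G_{p,1}\le(q-p)^+A+2$, while $G_{p,2}\ge Y_p(1,1)\ge q(A-1)$. Since $q>(q-p)^+$, a large $A$ proves the claim.

For Part 5, assume $\sigma_{11}>0$ by time reversal. Take $t$ attaining $M_k$ and delete its leading empty blocks. If $d_2>0$, inserting a double point at a small $b$ changes $\mathcal Z(t)$ by $-d_2B_1(b)+O(b)$. If $d_2=0$, inserting a single point changes it by $d_1B_1(b)+O(b)$. Almost surely, $B_1(b)/b$ is unbounded above and below as $b\downarrow0$. The change can therefore be given the sign of $\mathcal Z(t)$. $\Box$

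### 6.5 Proof of Proposition 4

Recall that $S(\mu)=\sup_{x\ge0}\{W(x)-\mu x\}$ is exponential with rate $2\mu$. Restricting $Y_p$ to $a=b$ or to $a=0$ shows that the two conditions for finiteness are necessary. Assume now that they hold.

(i) We have

$$Y_p(a,b)=p\{W(a)-a\}+\gamma\{W(b)-b\}-(\tfrac12-\gamma)(b-a).$$

Since $\gamma\le1/2$ and $p+\gamma=q$, it follows that $G_{p,2}=qS(1)$.

(ii) Put $\mu_1=\gamma/(2p)$ and $\mu_2=1/(2\gamma)$, so that $\mu_1>\mu_2$. The maximizer defining $S(\mu_1)$ is no later than the one defining $S(\mu_2)$. Hence $G_{p,2}=pS(\mu_1)+\gamma S(\mu_2)$. Such pairs are familiar from tandem queues (Lieshout and Mandjes, 2007).

By Groeneboom (1983), the lengths $x$ and slopes $s$ of the faces of the concave majorant of $W$ form a Poisson process on $(0,\infty)^2$ with intensity $(2\pi x)^{-1/2}e^{-s^2x/2}\,dx\,ds$. Thus $G_{p,2}=\sum x\,\chi(s)$, with $\chi(s)=p(s-\mu_1)^++\gamma(s-\mu_2)^+$. Campbell's formula gives

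$$\log\Lambda_p(\rho)=\int_{\mu_2}^\infty\Big\{\big(s^2-2\rho\chi(s)\big)^{-1/2}-s^{-1}\Big\}\,ds.$$

The quadratic is $s^2-2\rho\gamma s+\rho$ below $\mu_1$, and $s^2-2\rho qs+2\rho q$ above it. Neither has a real root, and both equal $R^2/(2p)^2$ at $\mu_1$. A primitive of $(s^2-2As+A')^{-1/2}$ is $\log\{s-A+(s^2-2As+A')^{1/2}\}$, and evaluating it gives the formula.

(iii) We represent $G_{p,2}$ through a degenerate reflected Brownian motion. We then follow the kernel method developed for such processes by Franceschi et al. (2024) and Dreyfus et al. (2025).

For a two-sided $W$, define the stationary processes

$$U_t=\sup_{s\le t}\{-\gamma(W_t-W_s)-\tfrac12(t-s)\},\qquad G_t=\sup_{s\le t}\{U_s+q(W_t-W_s)-q(t-s)\}.$$

Since $Y_p(a,b)=q\{W(a)-a\}-\gamma\{W(b)-W(a)\}-\frac12(b-a)$, the variable $G_t$ has the law of $G_{p,2}$. It is integrable, because $G_{p,2}\le\sup_b\{2\max_{[0,b]}|W|-qb\}$. We have $0\le U\le G$ and

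$$dU=-\gamma\,dW-\tfrac12dt+dL^1,\qquad dG=q\,dW-q\,dt+dL^2,$$

where $L^1$ increases only on $\{U=0\}$ and $L^2$ only on $\{G=U\}$.

For $\Re y\le0$, let $\psi_i(y)=\mathbb E\int_0^1e^{yG_t}\,dL_t^i$. These functions are bounded, and holomorphic for $\Re y<0$. Stationarity gives $\psi_2(0)=q$. If $\Re y\le0$ and $\Re(x+y)\le0$, then $e^{xU+yG}$ is bounded, and Itô's formula gives

$$\big\{\tfrac12(qy-\gamma x)^2-\tfrac12x-qy\big\}\,\mathbb Ee^{xU_0+yG_0}+x\psi_1(y)+y\psi_2(x+y)=0.\tag{14}$$

The expression in braces vanishes at

$$x(z)=\frac{z(z-2)}{4p-1},\qquad y(z)=\frac{z(1+\gamma z)}{q(4p-1)},$$

and $x(z)+y(z)=\vartheta(z)$. We have $\Re y(z)<0$ on the strip $-1/\gamma<\Re z<0$, and $\Re\vartheta(z)<0$ on the smaller strip $-\gamma/p<\Re z<0$. On the smaller strip, therefore,

$$q(2-z)\,\psi_1(y(z))=(1+\gamma z)\,\psi_2(\vartheta(z)).\tag{15}$$

Put

$$P(y)=\prod_{n\ge1}\Big(1-\frac y{\vartheta(n\nu)}\Big)\Big(1-\frac y{\vartheta(2+n\nu)}\Big),$$

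$$K(z)=\Gamma\Big(1-\frac z\nu\Big)\Gamma\Big(\frac{2-z}\nu\Big)\Gamma\Big(1+\frac{z+1/\gamma}\nu\Big)\Gamma\Big(\frac{2+z+1/\gamma}\nu\Big).$$

We have $1-\vartheta(z)/\vartheta(z')=(1-z/z')\{1+z/(z'+\gamma/p)\}$. Euler's product formula then shows that $1/P(\vartheta(z))$ is a constant multiple of $(2-z)K(z)/(1+\gamma z)$.

The function $\Omega(z)=\psi_1(y(z))/K(z)$ is holomorphic on the larger strip and invariant under $z\mapsto-1/\gamma-z$. By (15), on the smaller strip it is a non-zero constant multiple of $(P\psi_2)(\vartheta(z))$. So it is also invariant there under $z\mapsto-\gamma/p-z$. Successive reflections extend $\Omega$ to an entire function of period $\nu$.

Between the two lines of symmetry, Stirling's formula gives, as $|\Im z|\to\infty$,

$$|K(z)|\asymp|\Im z|^{(4+2/\gamma)/\nu}e^{-2\pi|\Im z|/\nu}.$$

Hence $\Omega(z)=o(e^{2\pi|\Im z|/\nu})$, and all non-constant terms of its Fourier series vanish. Thus $P\psi_2\equiv q$.

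Taking $x=0$ in (14) now gives $\mathbb Ee^{yG_0}=1/\{(1-qy/2)P(y)\}$ for $y<0$. Since $\vartheta(2)=2/q$, the variable $G_{p,2}$ is distributed as a sum of independent exponentials with rates $\vartheta(n\nu)$, $n\ge1$, and $\vartheta(2+n\nu)$, $n\ge0$. The smallest rates in the two families are $1/\gamma^2$ and $2/q$, and (iii) follows. $\Box$

### 6.6 Proof of Proposition 1

Let $B_n$ be the linear interpolation of $n^{-1/2}\sum_{i\le ns}(h_j(X_i)-\bar h_j)_{j=1,2}$, where the bars denote sample means. A strictly stationary centered sequence of random vectors with $2+\delta$ moments and the mixing rate (A1) satisfies the invariance principle (see Dedecker and Merlevède, 2003). Hence $B_n$ converges weakly to $B$.

For each segmentation $t$ on the grid of mesh $1/n$, the normalized sum in $\mathcal T_{n,k}$ equals

$$Z_t(B_n)+n^{-3/2}\sum_lg(I_l,I_{l+1})-\zeta\,n^{-3/2}\sum_{i,j\le n}g(X_i,X_j),\tag{16}$$

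where $g(I,I')=\sum_{i\in I,j\in I'}g(X_i,X_j)$. The maps $Z_t$ are $4$-Lipschitz in $f$, and $t\mapsto Z_t(B)$ is continuous on each $\Theta_k$. By Skorokhod's representation, the grid maximum of $|Z_t(B_n)|$ converges in law to $M_k$, also for $k=\infty$. It remains to bound the other two terms of (16) uniformly.

We use Lemma 1 of Yoshihara (1976). It states that making two groups of observations separated by a lag $m$ independent changes the expectation of a function by at most $C\beta(m)^{\delta/(2+\delta)}$, provided that its moments of order $1+\delta/2$ are bounded under both laws.

Let the interval $I$ precede $I'$, and let $i,i'\in I$ and $j,j'\in I'$. Decoupling the first or the last index, and using the degeneracy of $g$, gives

$$|\mathbb E\,g(X_i,X_j)g(X_{i'},X_{j'})|\le C\beta\big(\max(|i-i'|,|j-j'|)\big)^{\delta/(2+\delta)},$$

with $\beta(0)=1$. Therefore

$$\mathbb E\,g(I,I')^2\le C|I||I'|\,\psi(|I|\wedge|I'|),\qquad\psi(N)=\sum_{m\ge0}\min(m+1,N)\,\beta(m)^{\delta/(2+\delta)}=o(N).$$

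In a window of length $2^{j+1}$, each interval is a disjoint union of at most two dyadic intervals of each length. For each pair of dyadic lengths, bound the maximum by the square root of the sum of squares. For the maximum over all $I$ preceding $I'$ in the window, this gives

$$\mathbb E\max|g(I,I')|\le C2^j\sum_{0\le a,b\le j+1}\psi(2^{a\wedge b})^{1/2}=o(2^{3j/2}).$$

A pair $I_l,I_{l+1}$ of total length in $(2^{j-1},2^j]$ lies in some window $(i2^j,(i+2)2^j]$. Each such window contains at most eight of these pairs. Hence, with the maximum over all partitions,

$$\mathbb E\max\sum_l|g(I_l,I_{l+1})|\le C\sum_{2^j\le2n}n2^{-j}\,o(2^{3j/2})=o(n^{3/2}).$$

The triangle $i<j\le n$ splits into products of the two halves of dyadic intervals, truncated at $n$, so its sum obeys the same bound. The opposite triangle is handled with the transposed kernel, and the diagonal contributes $O_{\mathbb P}(n)$. The last two terms of (16) thus tend to zero uniformly in probability. $\Box$
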